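\documentclass[preprint,1p]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{lemme}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{defi}{Definition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\begin{frontmatter}

\title{On the aggregation of inequalities into one knapsack equation with $n+o(n)$ variables and on the complexity of unbounded subset sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that an integer program with $n$ binary variables and any number of linear inequalities can be transformed, in polynomial time, into a single knapsack equation in $n+O(n/\log n)$ non-negative integer variables, with no upper bounds. The transformation is a bijection on solutions and preserves the objective, and the leading term $n$ is optimal. The main step is to aggregate a disjunction of $T$ knapsack equations with only $\lceil\log_2T\rceil+5$ new variables. It follows that, under the Strong Exponential Time Hypothesis, unbounded subset sum with $N$ items cannot be solved in time $(2-\varepsilon)^N$ times a polynomial in the input size.
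\end{abstract}

\end{frontmatter}

\section{Introduction}

Consider a system of linear inequalities in binary variables,
\begin{equation*}
(F)=\left\{\begin{array}{l} Ax\le b\\ x\in\{0,1\}^n\end{array}\right.
\end{equation*}
with $A\in\Z^{m\times n}$ and $b\in\Z^m$, together with an objective $c\in\Z^n$. We want to replace it by a single \emph{knapsack equation}
\begin{equation*}
(K)=\left\{\begin{array}{l} \alpha_1s_1+\dots+\alpha_Ns_N=\beta\\ s\in\Z^N_+\end{array}\right.
\end{equation*}
in which the $\alpha_i$ are positive integers and $\beta\in\Z_+$. We say that $(K)$ \emph{represents} $(F,c)$ if there is a bijection $x\mapsto s$ between the solutions of $(F)$ and those of $(K)$ such that $s_1=c^\top x+c_0$ for a constant $c_0$. Deciding feasibility, optimizing and counting for $(F)$ then reduce to the same tasks for $(K)$. If $c=(1,2,\dots,2^{n-1})$, the solution $x$ itself is the binary expansion of $s_1-c_0$. For instance, the system
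\[
x_1+x_2\le 1,\qquad x\in\{0,1\}^2,
\]
with objective $x_1+3x_2$, is represented by $s_1+2s_2+3s_3=3$, whose solutions are $(0,0,1)$, $(1,1,0)$ and $(3,0,0)$. Our question is how many variables such an equation needs.

For systems of equations, aggregation costs no new variable. In \cite{bradley}, Bradley shows this when the variables are bounded, and in \cite{kannan}, Kannan gives a polynomial time method for non-negative matrices. In \cite{pvl}, which is our starting point, Poirion, Vu and Liberti obtain one equation in polynomial time whenever the columns generate a pointed cone. For other cones they relate the least number of equations to the dimension of the lineality space.

Inequalities are harder. In \cite{ch}, Chv\'atal and Hammer show that it is NP-hard to minimize the number of inequalities in the original variables, and in \cite{jeroslow}, Jeroslow shows that $2^{n-1}$ of them may be needed. The classical remedy is to give each inequality and each upper bound a slack variable, and then to aggregate; see \cite{jopt} for a recent use of this method. For $(F)$ it gives about $2n+m$ variables. The constraints have been traded for variables, and $m$ may be much larger than $n$.

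We prove that this trade is unnecessary. Whatever the value of $m$, an equation representing $(F,c)$ with
\[
N=n+O(n/\log n)
\]
variables can be constructed in polynomial time (Theorem~\ref{th:main}). The equation is written in new variables. If $x_1,\dots,x_n$ are required to appear in it, then $2n+O(n/\log n)$ variables suffice. The term $n$ in the bound on $N$ cannot be lowered, even with unlimited time and coefficients of unlimited size.

The main tool is an aggregation theorem for \emph{disjunctions} (Theorem~\ref{th:union}). The disjoint union of the solution sets of $T$ knapsack equations is described by one knapsack equation with $\lceil\log_2T\rceil+5$ new variables. The idea is geometric. After changes of lattice coordinates and small perturbations, any two of the simplices involved can be made to share all their inequalities but one. They then fit, as two parallel layers, in a simplex of one more dimension. Known formulations of disjunctions also use logarithmically many integer variables \cite{vn,hv}, but they need additional continuous variables or inequalities, each of which costs a variable here.

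The result has a consequence for exact algorithms. Deciding whether $(K)$ is feasible is the \emph{unbounded subset sum} problem. By a recent theorem of Luo \cite{luo}, it can be solved in time $2^{O(N)}$ times a polynomial. To our knowledge, the best lower bound was $2^{\Omega(N)}$, with an unspecified constant, under the Exponential Time Hypothesis (see \cite{jll}). We show that the base of the exponential is at least $2$ under the Strong Exponential Time Hypothesis, SETH (Theorem~\ref{th:seth}). By contrast, the version with $s\in\{0,1\}^N$ is solved in time $2^{N/2}$ times a polynomial \cite{hs}, and a randomized $O(2^{0.49N})$ algorithm has been announced \cite{oai}. So, under SETH, removing the upper bounds makes subset sum exponentially harder. For the binary version, Aggarwal and Kumar \cite{ak} show that instance compression is an obstacle to any lower bound of this kind. That large coefficients can prevent compression of integer programs was shown by Kratsch \cite{kratsch}. He combines $T$ instances of independent set on $\nu$ vertices into one integer program with $O(\nu^2\log T)$ variables and constraints, and his is the closest earlier construction that we know.

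Section~\ref{sec:union} treats disjunctions, and Section~\ref{sec:ineq} treats inequalities. Section~\ref{sec:lower} contains the lower bounds on the number of variables. Section~\ref{sec:seth} draws the consequences for unbounded subset sum and for integer points in a simplex.

\section{Notation}

Numbers are encoded in binary, and logarithms are in base $2$. We write $L$ for the encoding length of $(A,b,c)$. We assume $n\ge2$ and, adding a trivial inequality if needed, $m\ge1$. The \emph{coefficients} of an affine function include its constant term, and the function is \emph{integral} if they are all integers. The remainder $u\bmod Q$ lies in $\{0,\dots,Q-1\}$. All constants hidden in $O(\cdot)$ are absolute.

We use the aggregation of equations in the following form. It is essentially the pointed case of \cite{pvl}, see also \cite{kannan}, and we include a short proof.

\begin{lemme}\label{lem:agg}
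Let $C\in\Z^{r\times d}$ and $\delta\in\Z^r$, and assume that $0$ is the only solution of $Cs=0$ in $\R^d_+$. We can compute in polynomial time a knapsack equation in the same $d$ variables whose solution set is $\{s\in\Z^d_+\mid Cs=\delta\}$.
\end{lemme}
\begin{proof}
By Gordan's theorem and linear programming, we find $h\in\Z^r$ such that all entries of $w=C^\top h$ are positive. Append the implied equation $w^\top s=\omega$, where $\omega=h^\top\delta$. Adding a multiple of it to the other equations, we bring them to the form $a_i^\top s=\delta_i'$ with $a_i\in\Z^d_+$. If $\omega$ or some $\delta'_i$ is negative, there is no solution, and we return $2s_1+\dots+2s_d=1$.

Otherwise take an integer $B\ge2$ larger than every $\delta'_i$ and every $\omega\|a_i\|_\infty$, and return
\[
\sum_{i=1}^rB^{i-1}(a_i^\top s-\delta'_i)+B^r(w^\top s-\omega)=0 .
\]
Let $s\in\Z^d_+$ satisfy this equation. The first sum exceeds $-B^r$, so $w^\top s\le\omega$. Hence $|a_i^\top s-\delta'_i|<B$ for all $i$. Reducing modulo $B,B^2,\dots,B^r$ in turn shows that every term vanishes.
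\end{proof}

\section{Aggregation of a disjunction}\label{sec:union}

It is convenient to work with simplices in which all but three of the inequalities are sign constraints.

\begin{defi}
A \emph{$d$-system} is a triple $f=(f_1,f_2,f_3)$ of integral affine functions on $\R^d\times\R^2$ such that
\[
P(f)=\{(s,z)\in\R^d_+\times\R^2\mid f_j(s,z)\ge0,\ j=1,2,3\}
\]
is non-empty and bounded. Its \emph{height} is the least integer $H\ge2$ that bounds the absolute values of all its coefficients.
\end{defi}

The polytope $P(f)$ need not contain an integer point.

\subsection{A normal form}

We begin with two estimates. Neither depends on $d$.

\begin{lemme}\label{lem:cramer}
Let $f$ be a $d$-system of height at most $H$, and let $\tau\ge0$. If $v=(s,z)$ satisfies $s\ge0$ and $f_j(v)\ge-\tau$ for $j=1,2,3$, then $\|v\|_1\le18H^3(1+\tau)$.
\end{lemme}
\begin{proof}
These inequalities define a polyhedron with the same recession cone as $P(f)$. It is therefore a polytope, and it is enough to bound its vertices. At a vertex, choose $d+2$ linearly independent tight constraints. If $r\le3$ of them come from $f$, the others set all but $r$ coordinates to zero. The remaining coordinates solve a non-singular $r\times r$ system. Its matrix is integral with entries bounded by $H$, and its right-hand side is bounded by $H+\tau$. By Cramer's rule, each of these coordinates is at most $6H^3(1+\tau)$ in absolute value.
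\end{proof}

\begin{lemme}\label{lem:perturb}
Let $f$ be a $d$-system of height at most $H$. Let $\eta$ be an affine function whose coefficients are at most $1/(144H^3)$ in absolute value. Then
\[
P'=\{(s,z)\mid s\ge0,\ f_1+\tfrac12+\eta\ge0,\ f_2\ge0,\ f_3\ge0\}
\]
is bounded, contains $P(f)$, and has the same integer points as $P(f)$.
\end{lemme}
\begin{proof}
Let $v=(s,z)$ satisfy $s\ge0$, $f_2(v)\ge0$ and $f_3(v)\ge0$, and put $\tau=\max(0,-f_1(v))$. By Lemma~\ref{lem:cramer},
\[
|\eta(v)|\le\frac{1+18H^3(1+\tau)}{144H^3}\le\frac14+\frac\tau8 .
\]
If $v\in P(f)$, then $\tau=0$, and so $v\in P'$. If $v\in P'$, then $\tau\le\frac12+|\eta(v)|\le\frac34+\frac\tau8$, and so $\tau\le\frac67$. Thus $P'$ is bounded, by Lemma~\ref{lem:cramer}. At an integer point of $P'$, the integer $f_1(v)$ exceeds $-1$, so it is non-negative.
\end{proof}

A change of variables $(s,z)\mapsto(s,y,t)$ is \emph{admissible} if
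\[
(y,t)^\top=\Gamma z+Vs+v_0,
\]
where $\Gamma$ is a unimodular $2\times2$ matrix and $V$, $v_0$ are integral. Such a change keeps $s$ and is a bijection on integer points. An affine function of $(s,y,t)$ is \emph{$t$-reduced} if its coefficient of $t$ is $1$ and all its other coefficients lie in $[-\frac12,\frac12]$. We define \emph{$y$-reduced} functions in the same way.

The next lemma is the heart of the construction. It makes one inequality $t$-reduced, and it allows a second one to be replaced by an \emph{arbitrary} $y$-reduced inequality. Scaling a form and then adding a coordinate to it, as in \eqref{eq:y}, is a device familiar from the lattice approximation of Paz and Schnorr \cite{ps}.

\begin{lemme}\label{lem:normal}
Let $f$ be a $d$-system of height at most $H$. We can compute in polynomial time an admissible change of variables after which the following hold.
\begin{enumerate}
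\item[(i)] The height of $f$ is at most $H^{O(1)}$.
\item[(ii)] The function $f_2$ is a positive multiple of a $t$-reduced function.
\item[(iii)] For every $y$-reduced function $g'$, the set $\{s\ge0,\ g'\ge0,\ f_2\ge0,\ f_3\ge0\}$ is bounded, contains $P(f)$, and has the same integer points as $P(f)$.
\end{enumerate}
\end{lemme}
\begin{proof}
The $z$-parts of $f_1$ and $f_2$ are linearly independent. Otherwise both would vanish at some $z^*\ne0$, and one of $(0,\pm z^*)$ would be a recession direction of $P(f)$. By the extended Euclidean algorithm, a unimodular change of $z$ with entries bounded by $H$ makes $f_1$ independent of $z_2$. We keep the name $z$ for the resulting variables. The height is now at most $H_1=2H^2$. The $z$-parts of $f_1$ and $f_2$ are $\lambda z_1$ and $\mu_1z_1+\mu_2z_2$, with $\lambda\mu_2\ne0$.

Let $R=288H_1^4$ and
\begin{equation}\label{eq:y}
y=Rf_1+\frac R2+z_2 .
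\end{equation}
The change $(s,z)\mapsto(s,y,z_1)$ is admissible. In the variables $(s,y,z_1)$, the coefficient of $z_1$ in $f_2$ is $\mu_1-R\lambda\mu_2$, which is non-zero because $R>|\mu_1|$. Let $\kappa\ge1$ be its absolute value, and let $g=f_2/\kappa$. Then $g=\pm z_1+\psi(s,y)$, where $\psi$ is a rational affine function. Round each coefficient of $\psi$ to a nearest integer to obtain $\tilde\psi$, and put $t=\pm z_1+\tilde\psi(s,y)$, with the same sign. The change $(s,z)\mapsto(s,y,t)$ is admissible, and
\[
g=t+ay+\rho(s)
\]
is $t$-reduced. This proves (ii). We have made three substitutions, each for at most two variables and with coefficients $H^{O(1)}$, which proves (i).

Now let $g'=y+a't+\rho'(s)$ be $y$-reduced. Eliminating $t$ gives
\[
g'=(1-aa')\,y+a'g+\rho'-a'\rho,\qquad\text{where } 1-aa'\ge\tfrac34 .
\]
Together with \eqref{eq:y}, this yields
\[
\frac{g'}{(1-aa')R}=f_1+\frac12+\eta,\qquad
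\eta=\frac1R\left(z_2+\frac{a'g+\rho'-a'\rho}{1-aa'}\right).
\]
We estimate $\eta$ in the variables $(s,z)$. There the coefficients of $g=f_2/\kappa$ are bounded by $H_1$, and those of $\rho'-a'\rho$ are bounded by $\frac34$. Hence the coefficients of $\eta$ are bounded by
\[
\frac1R\left(1+\frac43\Big(\frac{H_1}2+\frac34\Big)\right)\le\frac{2H_1}R=\frac1{144H_1^3}.
\]
Lemma~\ref{lem:perturb} now gives (iii).
\end{proof}

\subsection{The case of two systems}

\begin{prop}\label{prop:two}
Let $f^0$ and $f^1$ be $d$-systems of height at most $H$. We can compute in polynomial time a $(d+1)$-system $f$ of height at most $H^{O(1)}$ whose integer points are in bijection with the disjoint union of the integer points of $P(f^0)$ and $P(f^1)$. The bijection preserves $s_1,\dots,s_d$, and it can be computed in both directions in polynomial time.
\end{prop}
\begin{proof}
Apply Lemma~\ref{lem:normal} to both systems, and exchange the names of $y$ and $t$ in the second. In the new variables, put $G_j=f^j_2$ and $h_j=f^j_3$ for $j=0,1$. Then $G_0$ is a positive multiple of a $t$-reduced function, and $G_1$ is a positive multiple of a $y$-reduced function. By (iii), we may replace $f^0_1$ by $G_1$, and we may replace $f^1_1$ by $G_0$. Thus $(G_0,G_1,h_j)$ is a $d$-system, and its polytope
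\[
P_j=\{(s,y,t)\mid s\ge0,\ G_0\ge0,\ G_1\ge0,\ h_j\ge0\}
\]
has the same integer points as the transformed $P(f^j)$. The two polytopes now differ in one inequality only.

Let $H_2=H^{O(1)}$ bound the heights of these two systems, and let $C=19H_2^4$. By Lemma~\ref{lem:cramer}, for $j\in\{0,1\}$ and $\tau\ge0$,
\begin{equation}\label{eq:hbound}
s\ge0\ \text{ and }\ G_0,G_1,h_j\ge-\tau\quad\Longrightarrow\quad|h_0|,|h_1|\le C(1+\tau).
\end{equation}
Introduce a variable $e$, and let $P$ be the set of real points $(s,y,t,e)$ such that
\begin{equation}\label{eq:join}
s\ge0,\quad 2G_0+e\ge0,\quad G_1\ge0,\quad h_0+4Ce\ge0,\quad h_1+4C(1-e)\ge0 .
\end{equation}

\medskip\noindent{\bf Claim 1:} We have $-1<e<2$ on $P$, and $P$ is bounded.

On $P$ we have $G_0\ge-|e|$. If $e\le-1$, then $h_0\ge4C|e|>0$. But \eqref{eq:hbound}, with $j=0$ and $\tau=|e|$, gives $h_0\le C(1+|e|)\le2C|e|$. If $e\ge2$, then $h_1\ge4C(e-1)>0$. But \eqref{eq:hbound}, with $j=1$ and $\tau=e$, gives $h_1\le C(1+e)\le3C(e-1)$. Both cases are impossible. It follows that $G_0,G_1,h_0\ge-8C$ on $P$, so $P$ is bounded by Lemma~\ref{lem:cramer}.

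\medskip\noindent{\bf Claim 2:} $P$ contains $(P_0\times\{0\})\cup(P_1\times\{1\})$ and has no other integer point.

The inclusion follows from \eqref{eq:hbound} with $\tau=0$. At an integer point of $P$, Claim~1 gives $e\in\{0,1\}$. Then $h_e\ge0$. Moreover $2G_0+e\ge0$ implies $G_0\ge0$, since $G_0$ is an integer. So the point lies in $P_e\times\{e\}$.

\medskip
Finally, replace $e$ by the variable $s_{d+1}=2G_0+e$. This is a bijection on integer points, and it turns the second constraint of \eqref{eq:join} into a sign constraint. By the two claims, the last three constraints form the required $(d+1)$-system. On each of the two layers $e=0$ and $e=1$, the bijection is an explicit affine map.
\end{proof}

\subsection{The general case}

\begin{theo}\label{th:union}
Given $T$ knapsack equations in the same $d$ variables, we can construct in polynomial time one knapsack equation in $d+\lceil\log T\rceil+5$ variables whose solutions are in bijection with the pairs $(i,s)$, where $s$ is a solution of the $i$th equation. The solution that corresponds to $(i,s)$ has $s$ as its first $d$ coordinates. The bijection can be computed in both directions in polynomial time.
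\end{theo}
\begin{proof}
Let $k=\lceil\log T\rceil$. Adding copies of the infeasible equation $2s_1+\dots+2s_d=1$, we may assume that $T=2^k$.

We first turn each equation $\alpha^\top s=\beta$ into a $d$-system. Put $\ell=\alpha^\top s-\beta$ and $W=2\beta+1$, and let
\[
f_1=z_1,\qquad f_2=Wz_2+\ell,\qquad f_3=-z_1-Wz_2-2\ell .
\]
The sum of these functions is $-\ell$. Hence $-\beta\le\ell\le0$ and $0\le f_j\le\beta$ on $P(f)$, and $P(f)$ is bounded. It contains the point $s=0$, $z=(0,\beta/W)$. At an integer point of $P(f)$ we have $Wz_2\le-2\ell<W$, so $z_2\le0$. Then $f_2\ge0$ forces $z_2=\ell=0$, and $f_1,f_3\ge0$ force $z_1=0$. The integer points of $P(f)$ are therefore exactly the points $(s,0)$ with $s$ a solution of the equation.

We then merge the systems in pairs by Proposition~\ref{prop:two}, in $k$ rounds. The result is one $(d+k)$-system $f$. Each round multiplies the bound on the logarithm of the height by an absolute constant, so the total factor is $2^{O(k)}=T^{O(1)}$. All $T-1$ merges thus take polynomial time.

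Let $H$ be the final height. By Lemma~\ref{lem:cramer}, the variables $z_1+18H^3$ and $z_2+18H^3$ are non-negative on $P(f)$. We use them in place of $z_1,z_2$, and we add a slack variable for each of $f_1,f_2,f_3$. This gives three equations in $d+k+5$ non-negative variables. Their set of real non-negative solutions is non-empty and bounded, so Lemma~\ref{lem:agg} applies.
\end{proof}

By Lemma~\ref{lem:agg}, each point of $\Z^d_+$ is the only solution of some knapsack equation. We deduce:

\begin{cor}\label{cor:finite}
Every non-empty finite set $Y\subset\Z^d_+$ is the projection, on the first $d$ coordinates, of the solution set of a knapsack equation in $d+\lceil\log|Y|\rceil+5$ variables.
\end{cor}

\section{Aggregation of inequalities}\label{sec:ineq}

Applying Theorem~\ref{th:union} to the list of solutions of $(F)$ would give a representation with at most $n+6$ variables, but in exponential time. To obtain polynomial time, we first replace all the inequalities by one condition on a product. The product can then be evaluated in blocks of $\log n$ variables, and Theorem~\ref{th:union} is applied to each block.

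\subsection{A multiplicative aggregation}

The first step is a known reduction of inequalities to equations by rounding; see \cite{hp,nlz} for versions of it.

\begin{lemme}\label{lem:hyper}
We can compute in polynomial time integral affine functions $\ell_1,\dots,\ell_M$ such that $x\in\{0,1\}^n$ is a solution of $(F)$ if and only if $\ell_j(x)\ne0$ for all $j$.
\end{lemme}
\begin{proof}
The violation of one inequality can be written $w_0+\sum_iw_ix_i\ge0$, with integers $w_i$. Let $l^*$ be the least non-negative integer with $2^{l^*}>\max_{i\ge0}|w_i|$. For $0\le l\le l^*$, put
\[
\varphi_l(x)=\lfloor w_0/2^l\rfloor+\sum_{i=1}^n\lfloor w_i/2^l\rfloor x_i .
\]
On $\{0,1\}^n$ we have $2^l\varphi_l\le\varphi_0$ and $\varphi_{l^*}\le0$, and $\varphi_l\le2\varphi_{l+1}+n+1$ for $l<l^*$. If $\varphi_0(x)<0$, then every $\varphi_l(x)$ is negative. If $\varphi_0(x)\ge0$, let $l$ be the largest index with $\varphi_l(x)\ge0$. Then either $l=l^*$ and $\varphi_l(x)=0$, or $\varphi_{l+1}(x)\le-1$ and $\varphi_l(x)\le n-1$.

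So the inequality is violated exactly when one of the functions $\varphi_l-r$, with $0\le l\le l^*$ and $0\le r<n$, vanishes at $x$. We collect these functions over all the inequalities.
\end{proof}

As in \cite{pvl}, we now combine many conditions through a sum of fractions with different denominators. Here the numerators depend exponentially on $x$, and we test the size of the sum.

\begin{prop}\label{prop:mult}
We can compute in polynomial time positive integers $\gamma_0,\dots,\gamma_n,Q$ and an integer $D$, with $0\le D<Q$, such that for all $x\in\{0,1\}^n$,
\[
Ax\le b\quad\Longleftrightarrow\quad\Big(\gamma_0\prod_{i=1}^n\gamma_i^{x_i}\Big)\bmod Q\ \le\ D .
\]
\end{prop}
\begin{proof}
Take $\ell_1,\dots,\ell_M$ from Lemma~\ref{lem:hyper}. Choose a positive integer $\Lambda=O(L)$ such that $|\ell_j|<2^\Lambda$ on $\{0,1\}^n$ for all $j$. A non-zero value of $\ell_j$ then has fewer than $\Lambda$ prime divisors. Let $R=2M\Lambda+1$, let $\mathcal P$ be the set of the first $MR$ primes, and let $B=2MR$. Divide $\mathcal P$ into $M$ groups of $R$ primes, one group for each function, and write $\ell^{(p)}$ for the function that receives $p$. Put
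\[
q_p=B^p-1,\qquad r_p(x)=(\ell^{(p)}(x)-1)\bmod p,\qquad
\theta(x)=\sum_{p\in\mathcal P}\frac{B^{r_p(x)}}{q_p}.
\]

\medskip\noindent{\bf Claim:} We have $0<\theta(x)<1$, and $x$ is a solution of $(F)$ if and only if $\theta(x)\le R/B$.

If $p$ divides $\ell^{(p)}(x)$, then $r_p(x)=p-1$, and the term of index $p$ lies strictly between $1/B$ and $2/B$. Call such a term large. Every other term is less than $2/B^2$. In particular $\theta(x)<2MR/B=1$. If $x$ is not a solution, some $\ell_j(x)$ is zero. Then at least $R$ terms are large, and $\theta(x)>R/B$. If $x$ is a solution, fewer than $M\Lambda$ terms are large, and
\[
\theta(x)<\frac{2M\Lambda}B+\frac{2MR}{B^2}=\frac RB .
\]
The claim follows.

\medskip
For distinct primes $p,p'$ we have $\gcd(q_p,q_{p'})=B-1$, so the numbers $q_p/(B-1)$ are pairwise coprime. Hence, given exponents $0\le e_p<p$, we can compute a positive integer $\gamma$ with $\gamma\equiv B^{e_p}\pmod{q_p}$ for all $p\in\mathcal P$. Indeed, take $\gamma=1+(B-1)\gamma'$, where the Chinese remainder theorem gives $\gamma'\ge0$ congruent to $(B^{e_p}-1)/(B-1)$ modulo $q_p/(B-1)$ for all $p$.

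For $1\le i\le n$, define $\gamma_i$ in this way, with $e_p$ congruent modulo $p$ to the coefficient of $x_i$ in $\ell^{(p)}$. Define $\gamma_*$ likewise, with $e_p=r_p(0)$. Since $B^p\equiv1\pmod{q_p}$, we have
\[
\gamma_*\prod_{i=1}^n\gamma_i^{x_i}\equiv B^{r_p(x)}\pmod{q_p}\qquad\text{for all }p\in\mathcal P.
\]
Let $Q=\prod_pq_p$ and $\gamma_0=\gamma_*\sum_pQ/q_p$. Multiplying each congruence by $Q/q_p$ and adding, we get
\[
\gamma_0\prod_{i=1}^n\gamma_i^{x_i}\equiv Q\,\theta(x)\pmod Q .
\]
By the claim, the integer $Q\theta(x)$ is the remainder of the left-hand side, and we can take $D=\lfloor QR/B\rfloor\le Q/2$. The primes in $\mathcal P$ are bounded by a polynomial in $L$, so all these numbers have polynomial length.
\end{proof}

\subsection{Aggregation into one equation}

We linearize the product through its partial products, as Kratsch does for powers of two in \cite[Lemma 1]{kratsch}. His construction spends several variables and inequalities on each binary factor. With Theorem~\ref{th:union}, the total cost is $1+o(1)$ variables per factor.

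\begin{theo}\label{th:main}
For every integer $k$ with $1\le k\le n$, we can construct in time $(2^kL)^{O(1)}$ a knapsack equation in
\[
N=n+9\lceil n/k\rceil+4
\]
variables that represents $(F,c)$. The bijection can be computed in both directions within the same time. In particular, a representation with $n+O(n/\log n)$ variables can be constructed in polynomial time. With $n$ more variables, we can also require that $x_1,\dots,x_n$ be among the variables of the equation.
\end{theo}
\begin{proof}
Take $\gamma_0,\dots,\gamma_n,Q,D$ from Proposition~\ref{prop:mult}, and let $U=\gamma_0\gamma_1\cdots\gamma_n$. Partition $\{1,\dots,n\}$ into $J=\lceil n/k\rceil$ blocks $I_1,\dots,I_J$, each of size at most $k$. For each $j$ and each $h\in\{0,1\}^{I_j}$, consider the following linear system in four non-negative integer variables $u_j,\bar u_j,v_j,\xi_j$:
\begin{equation}\label{eq:block}
u_j+\bar u_j=U,\qquad v_j=\Big(\prod_{i\in I_j}\gamma_i^{h_i}\Big)u_j,\qquad
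\xi_j=\sum_{i\in I_j}(c_ih_i+|c_i|).
\end{equation}
It has exactly one solution for each $u_j\in\{0,\dots,U\}$, and Lemma~\ref{lem:agg} turns it into a knapsack equation. For fixed $j$, Theorem~\ref{th:union} merges these $2^{|I_j|}$ equations into one knapsack equation $(E_j)$ in $|I_j|+9$ variables. The solutions of $(E_j)$ correspond bijectively to the pairs $(h,u_j)$, and their first four coordinates satisfy \eqref{eq:block}.

Write $(E_1),\dots,(E_J)$ in disjoint sets of variables. Add four non-negative integer variables $w,r,\bar r,s_1$, and the equations
\begin{gather}
u_1=\gamma_0,\qquad u_{j+1}=v_j\quad(1\le j<J),\label{eq:chain}\\
v_J=Qw+r,\qquad r+\bar r=D,\label{eq:test}\\
s_1=\xi_1+\dots+\xi_J.\label{eq:obj}
\end{gather}
The whole system has $n+9J+4$ variables.

Choosing $h$ in every block is the same as choosing $x\in\{0,1\}^n$. For a given $x$, equations \eqref{eq:block} and \eqref{eq:chain} force each $u_j$ to equal $\gamma_0$ times the product of the $\gamma_i^{x_i}$ over the preceding blocks. This number lies in $\{0,\dots,U\}$. So $x$ gives exactly one solution of $(E_1),\dots,(E_J)$ and \eqref{eq:chain}, and in this solution $v_J=\gamma_0\prod_i\gamma_i^{x_i}$.

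Since $D<Q$, equations \eqref{eq:test} have one solution $(w,r,\bar r)$ if $v_J\bmod Q\le D$, and none otherwise. By Proposition~\ref{prop:mult}, the solutions of the whole system are therefore in bijection with those of $(F)$. Equation \eqref{eq:obj} gives $s_1=c^\top x+\|c\|_1$.

Consider a non-negative real solution of the corresponding homogeneous system. The variables of each $(E_j)$ vanish, because $(E_j)$ has positive coefficients. Then $w,r,\bar r,s_1$ vanish too. So Lemma~\ref{lem:agg} replaces the whole system by one knapsack equation in the same variables.

Each block involves at most $2^k$ equations of length $L^{O(1)}$, which gives the running time. The choice $k=\lceil\log n\rceil$ gives the polynomial time statement. For the last statement, add to \eqref{eq:block} the variables $x_i$ and the equations $x_i=h_i$, for $i\in I_j$.
\end{proof}

The theorem applies to every bounded integer program. Write a variable with range $\{0,\dots,u\}$ with $\lceil\log(u+1)\rceil$ binary digits, and treat its upper bound as one more inequality. The number of variables of the knapsack equation is then $1+o(1)$ times the total number of digits.

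\section{Minimum number of variables}\label{sec:lower}

If two solutions of a knapsack equation are congruent modulo $2$, their midpoint is also a solution. This is the parity argument behind the midpoint lemma of Lubin, Vielma and Zadik \cite{lvz}. It gives lower bounds that do not depend on the size of the coefficients.

\begin{prop}\label{prop:parity}
Let $Y$ be the set of values taken by $s_1$ on the solutions of a knapsack equation in $N$ variables. If $Y$ contains no non-trivial three-term arithmetic progression, then $N\ge\log|Y|$.
\end{prop}
\begin{proof}
Choose one solution for each element of $Y$. If $|Y|>2^N$, two of them are congruent modulo $2$, and their midpoint gives a progression in $Y$.
\end{proof}

For $c=(1,3,\dots,3^{n-1})$, the $2^n$ numbers $c^\top x$ are distinct and contain no such progression, because adding two of them in base $3$ produces no carry. With this objective, a system $(F)$ with solution set $X$ needs at least $\log|X|$ variables, and this can be $n$. So the leading term in Theorem~\ref{th:main} is optimal. The same sets show that the numbers of new variables in Theorem~\ref{th:union} and Corollary~\ref{cor:finite} are optimal up to an additive constant.

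One might hope to do better by choosing $c$ to suit the system. The next statement shows that this almost never helps. Note that every subset of $\{0,1\}^n$ is the solution set of some system $(F)$.

\begin{prop}
A fraction $1-o(1)$ of the sets $X\subseteq\{0,1\}^n$ have the following property. If $(F)$ has solution set $X$, and $x\mapsto c^\top x$ is injective on $\{0,1\}^n$, then every knapsack equation that represents $(F,c)$ has at least $n-3\log n-9$ variables.
\end{prop}
\begin{proof}
For an injective $c$, call $x''\in\{0,1\}^n$ the $c$-midpoint of $x$ and $x'$ if $c^\top(x+x'-2x'')=0$. It is unique when it exists. This relation depends only on the span of the vectors of $\{-2,\dots,2\}^n$ that are orthogonal to $c$, so at most $5^{n^2}$ such relations occur.

Let $\nu=5n$ and choose $X$ uniformly at random. Call $X$ exceptional if, for some injective $c$, there are $\nu$ points of $\{0,1\}^n$ whose $\binom\nu2$ pairs have distinct $c$-midpoints, all lying in $X$. The probability of this is at most
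\[
5^{n^2}\,2^{n\nu}\,2^{-\nu(\nu-1)/2}=o(1).
\]
Also $|X|\ge2^{n-2}$ with probability $1-o(1)$.

Suppose that $|X|\ge2^{n-2}$ and that a representation has $N<n-3\log n-9$ variables. Then $|X|>2^N\nu^3$, so $\nu^3$ of the solutions are congruent modulo $2$. Their first coordinates are distinct. We select $\nu$ of these integers one at a time, always avoiding the fewer than $\nu^3$ values $a+a'-a''$ formed from integers already selected. The $\binom\nu2$ pairs of selected integers then have distinct sums. The midpoints of the corresponding solutions are solutions, so $X$ is exceptional.
\end{proof}

\section{Integer points in a simplex}\label{sec:seth}

SETH \cite{ip} states that for every $\lambda<2$ there is a $q$ such that satisfiability of $q$-CNF formulas in $n$ variables cannot be decided in time $O(\lambda^n)$. In this section, $O^*(\cdot)$ hides a factor polynomial in the input length.

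\begin{theo}\label{th:seth}
Let $\lambda>1$. If unbounded subset sum with $N$ items can be solved in time $O^*(\lambda^N)$, then the feasibility of every system $(F)$ can be decided in time $O^*(\lambda^{n+O(n/\log n)})$. The same implication holds for counting solutions. Consequently, under SETH, none of the following problems can be solved in time $O^*(\lambda^N)$ with $\lambda<2$:
\begin{enumerate}
\item[(a)] unbounded subset sum with $N$ items;
\item[(b)] deciding whether a rational simplex in $\R^N$ contains an integer point;
\item[(c)] the exact closest vector problem in the infinity norm, for lattices contained in $\Z^N$.
\end{enumerate}
\end{theo}
\begin{proof}
The first two statements follow from Theorem~\ref{th:main}. A clause is a linear inequality in binary variables, and for fixed $q$, a $q$-CNF formula without repeated clauses has length polynomial in $n$. An algorithm for (a) with $\lambda<2$ would thus solve $q$-SAT in time $O(\lambda'^{\,n})$ for every $q$, where $\lambda'=(\lambda+2)/2$. This contradicts SETH.

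For (b) and (c), consider a knapsack equation with $\beta>0$. In polynomial time, we either find that it has no solution in $\Z^N$, or write these solutions as $s^0+Vz$ with $z\in\Z^{N-1}$. The equation is feasible if and only if the simplex $\{z\in\R^{N-1}\mid s^0+Vz\ge0\}$ contains an integer point. Every non-negative solution lies in $[0,\beta]^N$. So the equation is also feasible if and only if the lattice $V\Z^{N-1}$ has a point within distance $\beta/2$ of $(\beta/2,\dots,\beta/2)-s^0$ in the infinity norm.
\end{proof}

For integer programs with many inequalities, the bound $2^N$ is immediate from SETH. Part (b) shows that it already holds with $N+1$ inequalities, the fewest that can define a non-empty bounded region. The bound in (c) was proved by Bennett, Golovnev and Stephens-Davidowitz \cite{bgs} in terms of the rank of the lattice, with an ambient dimension that grows with the number of clauses. Here it holds in terms of the ambient dimension.

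We do not know whether unbounded subset sum can be solved in time $O^*(2^{N+o(N)})$, which would match Theorem~\ref{th:seth}. We also do not know whether the term $O(n/\log n)$ in Theorem~\ref{th:main} can be reduced while keeping polynomial time.

\end{document}
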